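\documentclass[10pt]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nonexistence in 3D elastic image registration]{Elastic Image Registration with Pointwise Mass Preservation Can Have No Solution in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse register two images by minimizing the linear elastic energy under a pointwise mass preserving constraint, and give an existence theorem in $H^1$ for plane images. We show that it does not extend to higher dimensions. On every bounded convex domain in $\R^d$, $d\ge3$, we construct positive densities of equal mass, smooth in the domain and H\"older continuous up to the boundary, for which the infimum is finite but not attained. The least squares version of the problem has no solution either, for any regularization parameter $0<\alpha\le1$. A lower bound for the energy forces every minimizing sequence to collapse a fixed ball to a point. The construction applies to $\int|\nabla u|^p$ whenever $1<p<d$, so the known condition $p\ge d$ for existence is sharp. The template density has one cusp, at which it is not Lipschitz, and deformations are not required to be injective.
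\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Registering two images means finding a deformation that carries one onto the other. When the intensities are densities of a conserved substance, the deformation should also account for the change of density under compression. Medical data of this kind are often volumetric, so it matters whether a model that is solvable for plane images remains solvable in three dimensions.

Let $\rho_R$ and $\rho_T$ be the densities of a \emph{reference} and a \emph{template} image on a domain $\Omega\subset\R^d$. They are positive and have the same total mass. Wlaz\l{}o et al.~\cite{WFPST} look for a deformation $\phi=id+u$ of $\Omega$ into itself that solves
\begin{equation}\label{P}
\begin{aligned}
 \min&\quad \S(u):=\int_\Omega \frac\mu4\,|\nabla u+\nabla u^\top|^2+\frac\lambda2(\nabla\cdot u)^2\,dx\\
 \text{subject to}&\quad \rho_T(\phi)\det\nabla\phi=\rho_R\ \text{ a.e.~in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
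\end{aligned}\tag{P}
\end{equation}
with Lam\'e parameters $\mu>0$ and $\lambda\ge0$. They compare it with the regularized problem
\begin{equation}\label{Pa}
 \min\quad\int_\Omega\big(\rho_T(\phi)\det\nabla\phi-\rho_R\big)^2dx+\alpha\,\S(u),\qquad u=0\ \text{ on }\partial\Omega.\tag{P$_\alpha$}
\end{equation}
Their Theorem~1 states that \eqref{P} has a solution in $H^1$ if $d=2$, $\Omega$ is bounded and Lipschitz, and the densities are uniformly positive with
\begin{equation}\label{eq:hyp}
 \rho_R\in\C^0(\overline\Omega),\qquad \rho_T\in\C^1(\Omega)\cap\C^0(\overline\Omega).
\end{equation}
The proof rests on the weak continuity of the Jacobian. In their Remarks~1 and~2 the authors note that this tool is missing for $d=3$, and they suggest passing to $W^{1,p}$ with $p\ge3$ or adding a second-order term. This leaves open whether the theorem itself fails in 3D or only its proof.

Existence results for mass preserving registration in 3D use more coercive energies, see Burger, Modersitzki and Ruthotto \cite{BMR} and Ball and Horner \cite{BH}. The obstacles for $p<d$ are well known in elasticity. Deformations of finite energy may open cavities \cite{Ball}, and lower semicontinuity may fail \cite{BM}. Koumatos, Rindler and Wiedemann \cite{KRW} proved that every $W^{1,p}$ map is a weak limit of maps with a prescribed pointwise Jacobian. For injective deformations without cavities, the neo-Hookean energy suffers from a lack of compactness \cite{CDL} and from a Lavrentiev gap \cite{BHMR}, both caused by dipoles.

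A failure of the direct method does not by itself exclude minimizers. The closest nonexistence result that we know is due to Ball and Murat \cite{BM}. They take affine boundary values $Ax$ at which $W^{1,p}$-quasiconvexity fails, and add to the energy a term that penalizes $|\phi(x)-Ax|$. A competitor can then be improved by packing the domain with small copies of it. In \eqref{P} no term may be added, the boundary values are free of strain, and the masses must agree. Only the two images are at our disposal.

We show that suitable images suffice. For $d\ge3$ we construct densities satisfying \eqref{eq:hyp} for which neither \eqref{P} nor any of the problems \eqref{Pa}, $0<\alpha\le 1$, has a solution. To our knowledge this is the first such example. The reference has a bright plateau and the template has a narrow peak, ending in a cusp with modulus of continuity $\omega$. A deformation of low energy sends most of the plateau into the peak. If it stays at distance about $r$ from the tip, we cut out a part of it and insert small copies of that part, as in \cite{BM}. This saves energy of order $\omega(r)$ per unit volume, while the cut costs order $r$ per unit area. When $\int_0^1dr/\omega(r)<\infty$, the balance of the two forces a minimizer to be constant on a ball, which is impossible. This last step is an iteration of De Giorgi type, and the conclusion resembles the dead cores of elliptic equations with strong absorption \cite{Diaz}.

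Section~\ref{sec:mf} contains the assumptions and the main theorem. We build the images in Section~\ref{sec:images} and prove the theorem in Section~\ref{sec:proof}. Section~\ref{sec:smooth} shows what remains when the cusp is removed, and Section~\ref{sec:concl} concludes. A convex integration argument is deferred to Appendix~\ref{app}.

\section{Mathematical formulation and main result}\label{sec:mf}
Let $d\ge2$ and $p>1$. Matrices carry the Frobenius norm, and $P$ always denotes a projection $n\otimes n$ with $|n|=1$. We treat a class of energy densities $W$ that includes linear elasticity.

\begin{ass}\label{ass:dom}
The domain $\Omega\subset\R^d$ is nonempty, open, bounded and convex.
\end{ass}

\begin{ass}\label{ass:W}
We have $W\in\C^1(\R^{d\times d})$ and $W(I)=0$. There are $c,C>0$ and $\gamma\in(0,1]$ such that
\begin{gather}
 W(F)\ge c|F-I|^p,\qquad |DW(F)|\le C(1+|F|)^{p-1},\label{W1}\\
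 DW(F):(F+gPF)\ge c|F|^p-C\label{W2}
\end{gather}
for all $F$, all $P$ and all $g\in[0,\gamma]$.
\end{ass}

\begin{ass}\label{ass:om}
The function $\omega\in\C^0([0,\infty))$ vanishes at $0$ and is smooth, positive and unbounded on $(0,\infty)$. With $\gamma$ from Assumption~\ref{ass:W},
\[
 0\le t\omega'(t)\le\gamma\,\omega(t),\qquad t^2|\omega''(t)|\le C\omega(t),\qquad \int_0^1\frac{dt}{\omega(t)}<\infty .
\]
\end{ass}

For $\gamma<1$ one may take $\omega(t)=t^\gamma$. For $\gamma=1$ one may take $\omega(t)=t\log^b(e^b+1/t)$ with any $b>1$. In all cases $\omega(t)$ and $t/\omega(t)$ are nondecreasing.

Since $\rho_T$ is given on $\overline\Omega$, the deformations for which $\rho_T(\phi)$ makes sense form the set
\[
 \A:=\big\{\phi\in id+W^{1,p}_0(\Omega;\R^d):\ \phi(x)\in\overline\Omega\ \text{ for a.e.~}x\big\}.
\]
Put $\pi_\alpha(z):=z^2/\alpha$ for $\alpha>0$, and put $\pi_0(0):=0$ and $\pi_0(z):=\infty$ for $z\neq0$. We define
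\begin{gather*}
 E(x,y,F):=W(F)+\pi_\alpha\big(\rho_T(y)\det F-\rho_R(x)\big),\\
 \E_\alpha(\phi):=\int_\Omega E(x,\phi,\nabla\phi)\,dx,\qquad m_\alpha:=\inf\nolimits_{\A}\E_\alpha .
\end{gather*}
Thus $\alpha=0$ stands for the hard constraint.

\begin{Thm}\label{thm:main}
Let $1<p<d$, let Assumptions~\ref{ass:dom}--\ref{ass:om} hold and let $y_0\in\overline\Omega$. There are uniformly positive densities of equal mass with
\[
 \rho_R\in\C^\infty(\overline\Omega),\qquad \rho_T\in\C^\infty(\overline\Omega\setminus\{y_0\}),\qquad |\rho_T(y)-\rho_T(y')|\le C\omega(|y-y'|)\quad\text{on }\overline\Omega,
\]
a ball $B_*\subset\Omega$ and a constant $c>0$ such that the following holds for every $\alpha\in[0,1]$. The infimum $m_\alpha$ is finite and is not attained, and
\begin{equation}\label{eq:lower}
 \E_\alpha(\phi)\ge m_\alpha+c\int_{B_*}\omega(|\phi-y_0|)\big(1+|\nabla\phi|^p\big)\,dx\qquad\text{for all }\phi\in\A .
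\end{equation}
In particular, every minimizing sequence converges in measure on $B_*$ to the constant $y_0$.
\end{Thm}

\begin{Cor}\label{cor:el}
Let $d\ge3$, $\mu>0$, $\lambda\ge0$, and let $\Omega$ satisfy Assumption~\ref{ass:dom}. Let $\gamma\in(0,1)$ satisfy
\begin{equation}\label{eq:gamma}
 (\mu+\lambda)\gamma^2<4\mu(1+\gamma).
\end{equation}
There are uniformly positive densities $\rho_R\in\C^\infty(\overline\Omega)$ and $\rho_T\in\C^\infty(\Omega)\cap\C^{0,\gamma}(\overline\Omega)$ of equal mass for which \eqref{P} is feasible in $H^1$, but neither \eqref{P} nor any \eqref{Pa} with $0<\alpha\le1$ has a solution in $H^1$. If $\lambda<7\mu$, then for any $b>1$ one can choose $\rho_T$ with modulus of continuity $O(t|\log t|^b)$ as $t\to0$.
\end{Cor}

\begin{proof}
For $u\in H^1_0$ we have $\int\nabla u:\nabla u^\top=\int(\nabla\cdot u)^2$. Hence $\S(u)=\int W(\nabla\phi)$ with
\[
 W(F)=\frac\mu2|F-I|^2+\frac{\mu+\lambda}2\big(\tr(F-I)\big)^2,
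\]
and \eqref{W1} holds with $p=2$. Since $|\tr(PF)|\le|PF|\le|F|$, the quadratic part of $DW(F):(F+gPF)$ satisfies
\begin{align*}
 \mu|F|^2+\mu g|PF|^2+(\mu+\lambda)\tr F\,\big(\tr F+g\tr(PF)\big)
 &\ge\mu|F|^2+\Big(\mu g-\frac{\mu+\lambda}4g^2\Big)|PF|^2\\
 &\ge\min\Big\{\mu,\ \mu(1+g)-\frac{\mu+\lambda}4g^2\Big\}|F|^2 .
\end{align*}
The last coefficient is concave in $g$ and positive at $g=0$ and $g=\gamma$. The remaining terms are linear in $F$, so \eqref{W2} holds. If $\lambda<7\mu$, then \eqref{eq:gamma} also holds for $\gamma=1$. Now apply Theorem~\ref{thm:main} with $y_0\in\partial\Omega$.
\end{proof}

\begin{Rem}
The densities in Corollary~\ref{cor:el} satisfy \eqref{eq:hyp}, and the range $\lambda<7\mu$ contains the values $\mu=1$, $\lambda=0$ used in the experiments of \cite{WFPST}. Multiplying both densities by $\sqrt{\alpha_0}$ gives an example for all $\alpha\le\alpha_0$.
\end{Rem}

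\begin{Rem}\label{rem:sharp}
The condition $p<d$ is sharp. The function $W(F)=|F-I|^p$ satisfies Assumption~\ref{ass:W} with $\gamma=1$, because the left side of \eqref{W2} is at least $p|F-I|^p-C|F-I|^{p-1}$. If $p\ge d$, then for this $W$ and any continuous, uniformly positive densities, $m_\alpha$ is attained whenever it is finite. This is the standard argument used in \cite{WFPST}. A minimizing sequence has a subsequence converging weakly and a.e.~to some $\phi\in\A$. Its Jacobians are bounded in $L^2$ and converge to $\det\nabla\phi$ as distributions \cite{Dac}. Hence the residuals $\rho_T(\phi_k)\det\nabla\phi_k-\rho_R$ converge weakly in $L^2$ to that of $\phi$, and convexity gives $\E_\alpha(\phi)\le m_\alpha$. In particular, the cusp does no harm in $H^1$ when $d=2$.
\end{Rem}

The proof of Theorem~\ref{thm:main} has three parts: 1) a choice of images for which low energy forces $\phi$ close to $y_0$ on a ball, 2) a comparison of $\phi$ with small copies of itself, 3) an iteration over shrinking balls. From now on $1<p<d$ and $0\le\alpha\le1$, so that $\pi_\alpha(z)\ge z^2$.

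\section{Construction of the images}\label{sec:images}

\subsection{Restoring the constraint}
In this subsection $\rho_R$ and $\rho_T$ are arbitrary positive continuous functions on $\overline\Omega$. Let $q$ be measurable with $|q|^{1/d}\in L^p(\Omega)$. For $v\in\A$ and a matrix field $F\in L^p$ we measure the error in the equation $\rho_T(v)\det F=q$ by
\[
 e(v,F):=\big|q/\rho_T(v)-\det F\big|^{1/d},\qquad e(v):=e(v,\nabla v).
\]
Subadditivity of the $d$-th root and H\"older's inequality give
\begin{equation}\label{eq:cont}
 \|e(v,F)-e(v',F')\|_p\le\big\||q|^{1/d}\big\|_p\,\Big\|\frac1{\rho_T(v)}-\frac1{\rho_T(v')}\Big\|_\infty^{1/d}+C\|F-F'\|_p^{1/d}\big(\|F\|_p+\|F'\|_p\big)^{1-1/d}.
\end{equation}

We will add oscillations to a deformation without leaving $\A$ as follows. Let $v\in\A$, and let $\zeta_k\in W^{1,p}(\Omega;\R^d)$ be supported in a fixed compact subset of $\Omega$, with $\|\zeta_k\|_\infty\to0$. Choose positive $t_k\to0$ with $\|\zeta_k\|_\infty/t_k\to0$ and set
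\begin{equation}\label{eq:insert}
 v_k:=(1-t_k)v+t_k\,(id+\zeta_k/t_k).
\end{equation}
By convexity, $v_k\in\A$ for large $k$. Moreover $\|v_k-v\|_\infty\to0$ and $\|\nabla v_k-\nabla v-\nabla\zeta_k\|_p\to0$.

The next statement is a variant of \cite[Propositions 4.5 and 5.1]{KRW}. We need the dependence on $\rho_T$, the range condition and a localized estimate, so we include a proof in Appendix~\ref{app}.

\begin{Prop}\label{prop:flex}
Let $v\in\A$, let $U\subset\Omega$ be measurable and let $\eps>0$. There is $w\in\A$ with $\rho_T(w)\det\nabla w=q$ a.e.~and
\[
 \|\nabla w-\nabla v\|_{L^p(U')}\le C(d,p)\big(\|e(v)\|_{L^p(U')}+\eps\big)\qquad\text{for }U'\in\{U,\Omega\setminus U\}.
\]
\end{Prop}

Thus a competitor may violate the constraint at a controlled price. Define
\[
 h(x,y,F):=1+|F|^p+\big(\rho_R(x)/\rho_T(y)\big)^{p/d}.
\]

\begin{Lem}\label{lem:relax}
There is $K\ge1$, depending only on $d$, $p$ and $W$, such that $L:=\min\{E,Kh\}$ has the following property. If $v$ and $\zeta_k$ are as in \eqref{eq:insert} and $\zeta_k$ is bounded in $W^{1,p}$, then
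\[
 m_\alpha\le\liminf_{k\to\infty}\int_\Omega L(x,v,\nabla v+\nabla\zeta_k)\,dx .
\]
\end{Lem}

\begin{proof}
Let $F_k=\nabla v+\nabla\zeta_k$, and let $U_k$ be the set where $Kh(x,v,F_k)<E(x,v,F_k)$. Put $q_k=\rho_R$ on $U_k$ and $q_k=\rho_T(v)\det F_k$ elsewhere, and let $e_k$ be the corresponding error. Then $e_k(v,F_k)=0$ outside $U_k$, and $e_k(v,F_k)^p\le h(x,v,F_k)$ on $U_k$. Since $|q_k|^{1/d}$ is bounded in $L^p$, \eqref{eq:cont} gives $\|e_k(v_k)-e_k(v,F_k)\|_p\to0$.

Proposition~\ref{prop:flex}, applied to $v_k$, yields $w_k\in\A$ with $\rho_T(w_k)\det\nabla w_k=q_k$ and
\[
 \|\nabla w_k-F_k\|_{L^p(\Omega\setminus U_k)}\to0,\qquad\int_{U_k}|\nabla w_k|^p\le C(d,p)\int_{U_k}h(x,v,F_k)+o(1).
\]
The penalty term of $w_k$ vanishes on $U_k$ and equals that of $(v,F_k)$ elsewhere. By \eqref{W1},
\[
 m_\alpha\le\E_\alpha(w_k)\le\int_{\Omega\setminus U_k}E(x,v,F_k)+C(d,p,W)\int_{U_k}h(x,v,F_k)+o(1).
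\]
Any $K\ge\max\{1,C(d,p,W)\}$ has the required property.
\end{proof}

\subsection{Contractions lower the energy}

\begin{Lem}\label{lem:contr}
There are $R_1\ge1$ and $c_1>0$ such that, whenever $|F|\ge R_1$, $0<a\le1$ and $0\le\kappa\le\gamma(1-a)$,
\[
 W(F)\ge c_1|F|^p,\qquad W\big(a(I-\kappa P)F\big)\le W(F)-c_1(1-a)|F|^p .
\]
\end{Lem}

\begin{proof}
The first bound follows from \eqref{W1}. For the second we may assume $a<1$. Since $a^\gamma\le1-\gamma(1-a)\le1-\kappa$, we have $1-\kappa=a^g$ with $g\in[0,\gamma]$. The path $G_t=\big(t(I-P)+t^{1+g}P\big)F$, $a\le t\le1$, joins $a(I-\kappa P)F$ to $F$. It satisfies $t\dot G_t=G_t+gPG_t$ and $t^2|F|\le|G_t|\le t|F|$.

As $DW$ is bounded on the unit ball, the right side of \eqref{W2} can be replaced by $c|F|^p-C|F|$ with a larger $C$. Therefore
\[
 W(F)-W(G_a)\ge\int_a^1\big(c\,t^{2p-1}|F|^p-C|F|\big)\,dt\ge(1-a)\Big(\frac c{2p}|F|^p-C|F|\Big).
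\]
The claim follows because $p>1$.
\end{proof}

\subsection{The densities}
We translate $y_0$ to the origin. A dilation of the domain, the densities and the deformations leaves gradients unchanged and multiplies $\E_\alpha$ by a constant. Also $\omega(t)\le\omega(st)\le s\,\omega(t)$ for $s\ge1$. It is therefore enough to prove Theorem~\ref{thm:main} on some dilate of $\Omega$.

After a first dilation, $\Omega$ contains the closure of a ball $B_4(x_0)$. We fix $x_0$ and abbreviate $B_s:=B_s(x_0)$. Since $\Omega$ is convex and $0\in\overline\Omega$, further dilations by factors greater than one only enlarge $\Omega$.

Define
\[
 a(t):=\frac1{1+\omega(t)},\qquad V(t):=1-a(t),\qquad\kappa(t):=\frac{t\omega'(t)}{1+\omega(t)},\qquad j(t):=a(t)^d\big(1-\kappa(t)\big),
\]
with $\kappa(0):=0$. Then $0\le\kappa\le\gamma(1-a)$ and $a^{d+1}\le j\le a$. The functions $V(t)$ and $t/V(t)$ are nondecreasing, $V\le1$, and $\int_0^1dt/V(t)<\infty$. Choose $\delta\in(0,1/4]$ and then $\Lambda\ge1$ with
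\begin{equation}\label{eq:delta}
 3K(4\delta)^{p/d}\le c_1/2,\qquad a(\Lambda)\le\delta,
\end{equation}
and put $J_0:=2R_1^d$, $R_2:=(J_0/\delta)^{1/d}$ and $j_0:=a(2\Lambda)^{d+1}$.

The remaining parameter is the height $H$ of the peak. We set $M:=J_0H$ and require
\[
 H\ge\max\{2/j_0,\ 1/\delta,\ 12(K+1)\}.
\]
Given $H$, we dilate $\Omega$ until it contains a ball $D=B_{2R_2}(y_1)$ on which $|y|\ge M$. Fix a radial, nonincreasing $\chi\in\C_0^\infty(B_2(0))$ with $\chi=1$ on $B_1(0)$. The images are
\begin{equation}\label{eq:rho}
\begin{aligned}
 \rho_R(x)&:=1+(M-1)\,\chi(x-x_0),\\
 \rho_T(y)&:=1+\big(Hj(\Lambda H|y|)-1\big)\,\chi(Hy)+\beta\,\chi\big((y-y_1)/R_2\big).
\end{aligned}
\end{equation}
The last term serves only to balance the masses, and this determines $\beta$. The middle term of $\rho_T$ is nonnegative and has mass at most $H^{1-d}\int\chi$. Hence $0\le\beta\le M/R_2^d=\delta H$.

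Assumption~\ref{ass:om} gives $|j(t)-1|+t|j'(t)|\le C\omega(t)$. Consequently $|j(t')-j(t)|\le C\omega(t'-t)$ for $0\le t<t'$: use the bound on $j'$ if $t'-t\le t$, and the bound on $j-1$ otherwise. So the densities have the regularity stated in Theorem~\ref{thm:main}.

The peak is designed to be the Jacobian of a contraction. The map $\Psi(y):=a(\Lambda H|y|)\,y$ is of class $\C^1$, with $\nabla\Psi(0)=I$ and
\[
 \nabla\Psi(y)=a(t)\big(I-\kappa(t)P\big),\qquad t=\Lambda H|y|,\quad P=y\otimes y/|y|^2 .
\]
In particular $|\nabla\Psi(y)F|\le|F|$. We record three properties.
\begin{enumerate}
\item[(T1)] $1\le\rho_T\le H=\rho_T(0)$, and $\rho_T=1$ outside $B_{2/H}(0)\cup D$.
\item[(T2)] If $|y|\le1/H$, then $\rho_T(y)=H\det\nabla\Psi(y)$. If $|y|>1/H$, then $\rho_T(y)\le2\delta H$ and $|\nabla\Psi(y)F|\le\delta|F|$.
\item[(T3)] If $y\notin D$ and $0\le t\le1$, then $\rho_T(ty)\ge(j_0/2)\rho_T(y)$.
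\end{enumerate}
The first two follow directly from \eqref{eq:rho}. The third holds because $\chi$ is radially nonincreasing and $Hj_0/2\le Hj(\Lambda H|y|)-1\le H$ for $|y|\le2/H$.

\emph{Until the last paragraph of Section~\ref{sec:proof}, constants depend only on $d$, $p$, $W$, $\omega$, $\chi$ and $x_0$ unless indicated. They do not depend on $H$, on $\alpha$ or on the second dilation.}

\subsection{First estimates}
On $B_1$ we have $\rho_R=M$, and there we drop $x$ from the arguments of $E$, $h$ and $L$. Call a pair $(y,F)$ \emph{large} if $|F|^d\ge M/(2\rho_T(y))$ and \emph{small} otherwise. From (T1) and $|\det F|\le|F|^d$ we obtain
\begin{equation}\label{eq:alt}
\begin{aligned}
 &|F|\ge R_1,\quad h(y,F)\le4|F|^p&&\text{for large pairs},\\
 &E(y,F)\ge M^2/4,\quad h(y,F)\le3M&&\text{for small pairs}.
\end{aligned}
\end{equation}
In both cases $h(y,F)\le CE(y,F)$. Writing $h_\phi:=h(\phi,\nabla\phi)$, we conclude that
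\begin{equation}\label{eq:hE}
 \int_{B_1}h_\phi\,dx\le C\,\E_\alpha(\phi)\qquad\text{for all }\phi\in\A.
\end{equation}

\begin{Lem}\label{lem:apriori}
There is a constant $C_*$ with $m_\alpha\le C_*$. For every $N$ there is a constant $C_N$ such that $\E_\alpha(\phi)\le N$ implies
\[
 \big|\{x\in B_1:|\phi(x)|>2/H\}\big|\le C_NH^{-p/d},\qquad\|\phi\|_{L^p(B_1)}\le C_NH^{-p/d^2}.
\]
\end{Lem}

\begin{proof}
The map $v(x)=\big(1-\chi((x-x_0)/2)\big)x$ lies in $\A$, vanishes on $B_2$ and satisfies $|\nabla v|\le C$. We have $\rho_R/\rho_T(v)\le J_0$ everywhere, so $h(x,v,\nabla v)\le C$. Moreover $E(x,v,\nabla v)=0$ outside $B_4\cup B_2(0)\cup D$, a set of measure at most $C$. Lemma~\ref{lem:relax} with $\zeta_k=0$ gives $m_\alpha\le C_*$.

Let $\E_\alpha(\phi)\le N$ and $p^*=dp/(d-p)$. The Sobolev constant of $W_0^{1,p}$ does not depend on the domain, so \eqref{W1} gives $\|\phi\|_{L^{p^*}(B_1)}\le C_N$. On the set $A=B_1\cap\{|\phi|>2/H\}$ we have $h_\phi\ge M^{p/d}$ or $|\phi|\ge M$, by (T1). Chebyshev's inequality and \eqref{eq:hE} give $|A|\le C_NM^{-p/d}$. Finally,
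\[
 \|\phi\|_{L^p(B_1)}\le C/H+|A|^{1/d}\|\phi\|_{L^{p^*}(B_1)}.\qedhere
\]
\end{proof}

The next lemma quantifies the gain from moving to the tip of the peak.

\begin{Lem}\label{lem:gain}
For all $y\in\overline\Omega$ and $F\in\R^{d\times d}$,
\[
 L\big(0,\nabla\Psi(y)F\big)\le E(y,F)-c\,V(|y|)\,h(y,F).
\]
\end{Lem}

\begin{proof}
Put $G=\nabla\Psi(y)F$. We distinguish three cases and use \eqref{eq:alt} in each.

If $(y,F)$ is small, then $L(0,G)\le Kh(0,G)\le Kh(y,F)$. Also $(K+1)h(y,F)\le3(K+1)M\le M^2/4\le E(y,F)$.

If $(y,F)$ is large and $|y|\le1/H$, then $\rho_T(0)\det G=\rho_T(y)\det F$ by (T2), so the two penalty terms agree. Lemma~\ref{lem:contr} gives
\[
 L(0,G)\le E(0,G)\le E(y,F)-c_1V(\Lambda H|y|)|F|^p\le E(y,F)-\frac{c_1}4V(|y|)\,h(y,F).
\]

If $(y,F)$ is large and $|y|>1/H$, then (T2) gives $1\le J_0\le4\delta|F|^d$ and $|G|\le\delta|F|$. Hence $h(0,G)=1+|G|^p+J_0^{p/d}\le3(4\delta)^{p/d}|F|^p$. By \eqref{eq:delta},
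\[
 L(0,G)\le\frac{c_1}2|F|^p\le W(F)-\frac{c_1}2|F|^p\le E(y,F)-\frac{c_1}8h(y,F).\qedhere
\]
\end{proof}

\section{Nonexistence proof}\label{sec:proof}
For $\phi\in\A$ with finite energy we set
\[
 \eps:=\E_\alpha(\phi)-m_\alpha,\qquad X(s):=\int_{B_s}V(|\phi|)\,h_\phi\,dx\quad(1/2\le s\le1).
\]
Our aim is the bound $X(1/2)\le C\eps$. We begin with the comparison argument. The thickness of the layer in which we cut $\phi$ is adapted, point by point, to the size of $\phi$.

\begin{Lem}\label{lem:comp}
If $\eps\le1$, $1/2\le s<t\le1$ and $0<\ell\le1$, then
\[
 X(s)\le C\eps+\frac C{t-s}\bigg(\int_{B_t}\min\{|\phi|,\ell\}\,h_\phi\,dx+\ell^{1-p}\int_{B_t\cap\{|\phi|>\ell\}}|\phi|^p\,dx\bigg).
\]
\end{Lem}

\begin{proof}
Put $\tau=\min\{|\phi|,\ell\}$ and $\bar h=h_\phi+\ell^{-p}|\phi|^p\mathbf 1_{\{|\phi|>\ell\}}$. Fix $r\in(s,t)$ and split $B_r$ into the core $G$ and the layer $\Gamma_r$, where
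\[
 \Gamma_r=\{x:\ |x-x_0|<r<|x-x_0|+\tau(x)\},\qquad G=B_r\setminus\Gamma_r .
\]

\emph{Step 1: cutting.} For $b\ge0$ define $\Theta(b,0)=0$ and
\[
 \Theta(b,y)=\min\Big\{1,\frac b{\min\{|y|,\ell\}}\Big\}\,y\qquad(y\ne0).
\]
This function is $1$-Lipschitz in $y$, and Lipschitz in $b$ with constant $\max\{1,|y|/\ell\}$. Let
\[
 \phi^{\rm in}(x)=\Theta\big((r-|x-x_0|)_+,\phi(x)\big),\qquad v=\phi-\phi^{\rm in}.
\]
Since $\phi$ is bounded, $\phi^{\rm in}$ is a $W^{1,p}$ map. It vanishes outside $B_r$, equals $\phi$ on $G$, and satisfies $|\nabla\phi^{\rm in}|\le|\nabla\phi|+\max\{1,|\phi|/\ell\}$. The point $v(x)$ lies on the segment from $0$ to $\phi(x)$, so $v\in\A$. Almost everywhere on $G$ we have $v=0$ and $\nabla v=0$. On $B_r$,
\begin{equation}\label{eq:layer}
 |\nabla\phi^{\rm in}|^p+|\nabla v|^p+\big(M/\rho_T(v)\big)^{p/d}\le C\bar h .
\end{equation}
For the third term we use (T3) where $\phi\notin D$, and $M^{p/d}\le|\phi|^p\le\bar h$ where $\phi\in D$.

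\emph{Step 2: contracting.} The map $\psi=\Psi(\phi^{\rm in})$ is bounded and belongs to $W_0^{1,p}(B_r;\R^d)$. It satisfies $|\nabla\psi|\le|\nabla\phi^{\rm in}|$, and $\nabla\psi=\nabla\Psi(\phi)\nabla\phi$ a.e.~on $G$. We use Lemma~\ref{lem:gain} on $G$, and $L\le Kh$ with \eqref{eq:layer} on $\Gamma_r$. This gives
\begin{equation}\label{eq:psi}
 \int_{B_r}L(0,\nabla\psi)\le\int_GE(\phi,\nabla\phi)-c\int_GV(|\phi|)h_\phi+C\int_{\Gamma_r}\bar h .
\end{equation}
Since $\E_\alpha(\phi)\le C_*+1$, we also obtain from \eqref{eq:hE} that
\begin{equation}\label{eq:psip}
 \int_{B_r}|\nabla\psi|^p\le C+C\int_{\Gamma_r}\bar h .
\end{equation}

\emph{Step 3: copying.} For $k\in\mathbb N$, Vitali's theorem provides disjoint balls $B_{r\theta_i}(x_i)\subset B_r$ with $\theta_i\le1/k$ that cover almost all of $B_r$. Put
\[
 \zeta_k(x)=\theta_i\,\psi\big(x_0+(x-x_i)/\theta_i\big)\quad\text{on }B_{r\theta_i}(x_i),
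\]
and $\zeta_k=0$ elsewhere. Then $\zeta_k\in W_0^{1,p}(B_r;\R^d)$ and $\|\zeta_k\|_\infty\to0$. Since $\sum_i\theta_i^d=1$, the fields $\nabla\zeta_k$ and $\nabla\psi$ have the same distribution on $B_r$. Thus the functions $|\nabla\zeta_k|^p$ are equiintegrable. Their mean on each small ball is $|B_r|^{-1}\int_{B_r}|\nabla\psi|^p$, so they converge weakly in $L^1(B_r)$ to this constant. By \eqref{eq:psip} and $\bar h\ge1$,
\begin{equation}\label{eq:mix}
 \lim_{k\to\infty}\int_{\Gamma_r}|\nabla\zeta_k|^p=\frac{|\Gamma_r|}{|B_r|}\int_{B_r}|\nabla\psi|^p\le C\int_{\Gamma_r}\bar h .
\end{equation}

\emph{Step 4: comparing.} Let $L_k=L(x,v,\nabla v+\nabla\zeta_k)$. Outside $B_r$ we have $L_k\le E(x,\phi,\nabla\phi)$. On $\Gamma_r$ we have $L_k\le C(\bar h+|\nabla\zeta_k|^p)$ by \eqref{eq:layer}. On the core, because $L\ge0$,
\[
 \int_GL_k=\int_GL(0,\nabla\zeta_k)\le\int_{B_r}L(0,\nabla\zeta_k)=\int_{B_r}L(0,\nabla\psi).
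\]
Lemma~\ref{lem:relax}, together with \eqref{eq:psi} and \eqref{eq:mix}, now gives
\[
 m_\alpha\le\E_\alpha(\phi)-c\int_GV(|\phi|)h_\phi+C\int_{\Gamma_r}\bar h .
\]
As $V(|\phi|)h_\phi\le\bar h$ on $\Gamma_r$, it follows that $X(s)\le X(r)\le C\eps+C\int_{\Gamma_r}\bar h$.

We average this inequality over $r\in(s,t)$. A point $x\in B_t$ belongs to $\Gamma_r$ only for $r$ in an interval of length $\tau(x)$. Hence $X(s)\le C\eps+C(t-s)^{-1}\int_{B_t}\tau\bar h$, which is the claim.
\end{proof}

Next we bound the right side of Lemma~\ref{lem:comp} in terms of $X(t)$.

\begin{Lem}\label{lem:step}
There are constants $\xi_0\in(0,1)$ and $C_2$ with the following property. Let $\eps\le1$, $1/2\le s<t\le1$, $0<\xi\le\xi_0$ and $\ell=\xi^{1/(2d+1)}$. If $X(t)\le\xi$, then
\[
 X(s)\le C_2\eps+\frac{C_2\,\xi}{t-s}\,\frac\ell{V(\ell)} .
\]
\end{Lem}

\begin{proof}
The monotonicity of $V(r)$ and $r/V(r)$ gives $\min\{r,\ell\}\le V(r)\,\ell/V(\ell)$ for all $r\ge0$. So the first integral in Lemma~\ref{lem:comp} is at most $\xi\ell/V(\ell)$.

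For the second, let $A=B_t\cap\{|\phi|>\ell/2\}$ and $z=(|\phi|-\ell/2)_+$. Since $V(\ell/2)\ge V(1)\ell/2$,
\[
 |A|+\int_{B_t}|\nabla z|^p\le\int_Ah_\phi\le C\xi/\ell=C\ell^{2d}.
\]
If $\xi_0$ is small, then $z$ vanishes on at least half of $B_t$, and the Sobolev--Poincar\'e inequality gives $\|z\|_{L^{p^*}(B_t)}\le C\|\nabla z\|_{L^p(B_t)}$. Where $|\phi|>\ell$ we have $|\phi|\le2z$. By H\"older's inequality,
\[
 \ell^{1-p}\int_{B_t\cap\{|\phi|>\ell\}}|\phi|^p\le C\ell^{1-p}|A|^{p/d}\int_{B_t}|\nabla z|^p\le C\ell^{1-p}\,\ell^{2p}\,\frac\xi\ell=C\xi\ell^p\le C\xi\frac\ell{V(\ell)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C_2$ at least as large as the constant in Lemma~\ref{lem:comp}. Put
\[
 \xi_n=2^{-n},\qquad\ell_n=\xi_n^{1/(2d+1)},\qquad\sigma_n=4C_2\,\ell_n/V(\ell_n).
\]
Then $\sigma_n\le C\int_{\ell_{n+1}}^{\ell_n}dt/V(t)$, so $\sum_n\sigma_n<\infty$. Choose $n_0$ with $\xi_{n_0}\le\xi_0$ and $\sum_{n\ge n_0}\sigma_n\le1/4$. This number does not depend on $H$. Let $t_{n_0}=3/4$ and $t_{n+1}=t_n-\sigma_n$, so that $t_n\ge1/2$ for all $n\ge n_0$.

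Suppose first that $\eps\le1$. Lemma~\ref{lem:comp} with $s=3/4$ and $t=1$, combined with \eqref{eq:hE} and Lemma~\ref{lem:apriori}, gives
\[
 X(3/4)\le C_2\eps+C\big(\ell+\ell^{1-p}H^{-p^2/d^2}\big)\qquad\text{for all }\ell\in(0,1].
\]
We choose $\ell$ small and then fix $H$ so large that the last term is at most $\xi_{n_0}/2$ and that
\begin{equation}\label{eq:H}
 M^2|B_{1/2}|>C_* .
\end{equation}
These choices are independent of $\phi$ and $\alpha$. The inequality
\begin{equation}\label{eq:ind}
 X(t_n)\le C_2\eps+\xi_n/2
\end{equation}
now holds for $n=n_0$. If it holds for some $n$ with $C_2\eps\le\xi_n/2$, then $X(t_n)\le\xi_n$, and Lemma~\ref{lem:step} gives \eqref{eq:ind} for $n+1$. For $\eps=0$ the induction never stops, and $X(1/2)=0$. For $\eps>0$ it reaches the first $n\ge n_0$ with $\xi_n/2<C_2\eps$, and then $X(1/2)\le X(t_n)\le2C_2\eps$.

If $\eps>1$, then \eqref{eq:hE} gives $X(1/2)\le C(C_*+\eps)\le C\eps$ directly. Thus $X(1/2)\le C\eps$ for every $\phi\in\A$ of finite energy.

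Since $|\phi|\le\operatorname{diam}\Omega$, we have $V(|\phi|)\ge a(\operatorname{diam}\Omega)\,\omega(|\phi|)$. This proves \eqref{eq:lower} with $B_*=B_{1/2}$. The infimum is finite by Lemma~\ref{lem:apriori}. A minimizer $\phi$ would vanish a.e.~on $B_{1/2}$, and so would its gradient. By \eqref{eq:H} we would get $\E_\alpha(\phi)\ge M^2|B_{1/2}|>C_*\ge m_\alpha$, a contradiction.
\end{proof}

\section{A smooth example}\label{sec:smooth}
Without the cusp we cannot decide whether the infimum is attained. We can show, however, that deformations of nearly optimal energy violate the conservation of mass by an arbitrarily large factor, even if they satisfy the pointwise constraint exactly. This is a Lavrentiev phenomenon of the kind known from cavitation \cite{Ball}.

\begin{Thm}\label{thm:smooth}
Let $1<p<d$, let Assumptions~\ref{ass:dom} and~\ref{ass:W} hold, and let $N\ge1$. There are positive densities $\rho_R,\rho_T\in\C^\infty(\overline\Omega)$ of equal mass and a closed ball $Y\subset\Omega$ with the following property. For every $\alpha\in[0,1]$ we have $0<m_\alpha<\infty$, and
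\[
 \int_{\phi^{-1}(Y)}\rho_R\,dx>N\int_Y\rho_T\,dy\qquad\text{for all $\phi\in\A$ with }\E_\alpha(\phi)\le Nm_\alpha .
\]
\end{Thm}

\begin{proof}
Place the origin inside $\Omega$, dilate so that $B_2(0)\subset\Omega$, and use \eqref{eq:rho} with $j$ and $j_0$ replaced by $1$. The densities are smooth and (T1) still holds. The estimate \eqref{eq:hE} and Lemma~\ref{lem:apriori} used neither (T2) nor (T3), so they remain valid.

Let $Y$ be the closure of $B_{2/H}(0)$. If $H$ is large, every $\phi$ with $\E_\alpha(\phi)\le NC_*$ sends at least half of $B_1$ into $Y$. The left side of the claimed inequality is then at least $M|B_1|/2$, while $\int_Y\rho_T\le CH^{1-d}$. The inequality follows for large $H$.

If $m_\alpha=0$, a minimizing sequence converges to $id$ in $W^{1,p}$ by \eqref{W1}, and Fatou's lemma gives $\rho_R=\rho_T$. This is false, since $\rho_R(x_0)=M>H\ge\rho_T$.
\end{proof}

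\begin{Rem}
A diffeomorphism of $\Omega$ that satisfies the constraint makes the two integrals in Theorem~\ref{thm:smooth} equal. Such diffeomorphisms exist in $\A$ by Moser's construction \cite{Moser}, since $\rho_R-\rho_T$ is smooth and has compact support and mean zero. Each of them has energy greater than $Nm_0$.
\end{Rem}

\section{Conclusion}\label{sec:concl}
Under the hypotheses \eqref{eq:hyp}, the existence theorem of \cite{WFPST} cannot be extended to any dimension $d\ge3$, and a least squares penalty in place of the constraint does not restore existence. For the energies $\int|\nabla u|^p$ with $p>1$ on bounded convex domains, every feasible problem is solvable if and only if $p\ge d$. A change of the model in 3D, such as those proposed in \cite{WFPST}, is therefore needed.

Two questions remain open. Our iteration requires $\int_0^1dt/\omega(t)<\infty$, so it does not settle attainment for templates that are Lipschitz on all of $\overline\Omega$. Our competitors are not injective, so it also does not settle attainment in classes of injective deformations.

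\appendix
\section{Prescribing the Jacobian}\label{app}
We prove Proposition~\ref{prop:flex} by the convex integration scheme of \cite{KRW}, written with explicit oscillations. Throughout, $U'$ stands for either $U$ or $\Omega\setminus U$, and $\theta:=2^{1/d-1/p}<1$.

\subsection{One correction}
We claim that for $v\in\A$ and $\eps>0$ there is $v'\in\A$ such that, for both choices of $U'$,
\begin{equation}\label{eq:one}
 \|\nabla v'-\nabla v\|_{L^p(U')}\le\sqrt d\,\|e(v)\|_{L^p(U')}+\eps,\qquad\|e(v')\|_{L^p(U')}\le\theta\,\|e(v)\|_{L^p(U')}+\eps .
\end{equation}
Given $\eta>0$, choose functions $\bar F$ and $\bar J$ that are constant on each of finitely many disjoint open cubes $Q\Subset\Omega$, vanish elsewhere, and satisfy
\[
 \|\bar F-\nabla v\|_p+\big\||\bar J-q/\rho_T(v)|^{1/d}\big\|_p\le\eta .
\]
Put $\bar e=|\bar J-\det\bar F|^{1/d}$. As in \eqref{eq:cont}, $\bar e\to e(v)$ in $L^p$ when $\eta\to0$.

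Define $Z\colon\R^d\to\R^d$ by $Z_i(x)=\dist(x_{i+1},\mathbb Z)$, with indices taken modulo $d$. The only nonzero entries of $\nabla Z$ are signs $s_i=\pm1$ in the positions $(i,i+1)$. For a diagonal matrix $\Sigma$ and a number $t$,
\[
 \det(\Sigma+t\nabla Z)=\det\Sigma+(-1)^{d-1}t^ds_1\cdots s_d,
\]
and the product $s_1\cdots s_d$ takes each sign on half of the unit cell.

On a cube $Q$ write $\bar F=O_1\Sigma O_2$ with $O_1,O_2$ orthogonal and $\Sigma$ diagonal, and let $z_k(x)=k^{-1}\bar e\,O_1Z(kO_2x)$. Then
\[
 |\nabla z_k|=\sqrt d\,\bar e,\qquad\det(\bar F+\nabla z_k)=\det\bar F\pm\bar e^{\,d}.
\]
Hence $|\bar J-\det(\bar F+\nabla z_k)|$ equals $0$ on one half of each period cell and $2\bar e^{\,d}$ on the other. Its power $p/d$ converges weakly$^*$ in $L^\infty(Q)$ to $\theta^p\bar e^{\,p}$.

Set $\zeta_k=\min\{1,k\dist(\cdot,\partial Q)\}\,z_k$ on each $Q$, and $\zeta_k=0$ elsewhere. The cutoff changes the gradient by a bounded amount on a set of measure $O(1/k)$. Therefore, as $k\to\infty$,
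\[
 \|\nabla\zeta_k\|_{L^p(U')}\to\sqrt d\,\|\bar e\|_{L^p(U')},\qquad\big\||\bar J-\det(\bar F+\nabla\zeta_k)|^{1/d}\big\|_{L^p(U')}\to\theta\,\|\bar e\|_{L^p(U')} .
\]
Let $v_k$ be given by \eqref{eq:insert}. By \eqref{eq:cont} and the choice of $\bar F$ and $\bar J$,
\[
 \limsup_{k\to\infty}\big\|e(v_k)-|\bar J-\det(\bar F+\nabla\zeta_k)|^{1/d}\big\|_p\longrightarrow0\qquad\text{as }\eta\to0 .
\]
So $v'=v_k$ satisfies \eqref{eq:one} if we first take $\eta$ small and then $k$ large.

\subsection{Iteration}
Start from $w_0=v$, and obtain $w_{n+1}$ from $w_n$ by \eqref{eq:one} with $2^{-n}\eps$ in place of $\eps$. Summing the second inequality and then the first gives
\[
 \sum_{n\ge0}\|e(w_n)\|_{L^p(U')}\le\frac{\|e(v)\|_{L^p(U')}+2\eps}{1-\theta},\qquad
 \sum_{n\ge0}\|\nabla w_{n+1}-\nabla w_n\|_{L^p(U')}\le C(d,p)\big(\|e(v)\|_{L^p(U')}+\eps\big).
\]
Thus $w_n$ converges in $W^{1,p}$ to some $w\in\A$ that satisfies the required estimate. Along a subsequence, $w_n\to w$, $\nabla w_n\to\nabla w$ and $e(w_n)\to0$ almost everywhere. Hence $e(w)=0$, that is, $\rho_T(w)\det\nabla w=q$ a.e. \qed

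\end{document}
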